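# Global Convergence of Batch Split-Complex Backpropagation Far Above the Stability Threshold for Wide Sine and Partly Saturated Sigmoid Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study batch split-complex backpropagation with a constant learning rate $\eta$ and the square error, for a network with $M$ hidden neurons, a linear output neuron and $Q$ training examples. We require $\eta MQ<1$. This condition does not involve the weights, so $\eta$ may exceed the stability threshold of the initial network by an arbitrarily large factor. Take the sine activation, distinct inputs of equal norm, targets of size $o(M)$, and independent initial neurons with a common density and a finite third moment. We prove that, with probability tending to one as $M\to\infty$ with $\eta M$ fixed, the weights converge geometrically to a point of zero error and sharpness at most $2/\eta$. This holds for an open dense set of such inputs, including all rational ones. It holds for all such inputs if the initial hidden weights have a large enough fixed scale. The proof rests on a Liouville-type volume law that keeps the neurons from collapsing. For sigmoid activations we obtain the same conclusion on arbitrary distinct inputs, provided that $Q$ initial neurons are sufficiently saturated and have independent sign patterns.

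## 1. Introduction

A split-complex neural network applies a bounded real function separately to the real and imaginary parts of each net input [1]. Zhang, Zhang and Wu [2] analyzed its training by the batch split-complex backpropagation (BSCBP) algorithm. They showed that the error decreases and the gradient tends to zero, and they treated convergence of the weights when the stationary set is finite. Their theorem assumes a bound on the output weights along the whole run, and the admissible learning rate shrinks as this bound grows. It gives no information on the limiting error.

Much more is now known for small learning rates. Let $\lambda$ be the *sharpness*, the largest eigenvalue of the tangent kernel. Below the threshold $\eta\approx2/\lambda$, a wide network stays close to its linearization and reaches zero error [3, 4]. In the mean-field scaling, limits of the gradient flow are global minima under suitable assumptions, provided that they exist [5, 6].

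Above the threshold the linearized iteration diverges, but the network often does not. Lewkowycz et al. [7] observed that the error grows, the kernel changes substantially, and training ends at a flatter global minimum. They called this the *catapult phase*; see also [8]. It has been analyzed for linear networks and quadratic models [7, 9], and for homogeneous two-layer networks in a limited range of rates [10]. Other work is local, near the edge of stability or a manifold of minimizers [11–14], or treats the logistic loss on linearly separable data [15]. To our knowledge, convergence of the square error to zero has not been proved for a fully trained nonlinear network, with many examples and arbitrary fixed targets, when the initial value of $\eta\lambda$ is arbitrarily large.

We prove such a result for wide sine networks on inputs of equal norm, under the initializations in Corollary 3.2. We also prove it for sigmoid networks that start with a few suitably saturated neurons. The algorithm is unmodified, and nothing is assumed about its trajectory.

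We do not try to follow the unstable phase step by step. We use three facts that hold throughout it.

1. For small targets, the error dissipates the norm of the output weights. This is the energy inequality of the LMS filter [16]. A related weight-norm argument appears in [10].
2. While the kernel is nondegenerate, the error signal is a telescoping sequence plus a summable one. Decompositions of this kind are familiar in stochastic approximation [17].
3. For the sine activation and inputs of squared norm $\kappa$, small steps preserve the measure $e^{\kappa|v|^2/2}\,dv\,dw$ on the weights of a neuron, up to second-order terms.

The third fact is the main new ingredient. It turns a bound on the output weights alone, which is the quantity assumed bounded in [2], into a lower bound on the kernel.

Section 2 describes the network and the algorithm. Section 3 states the results, and Section 4 applies them to the XOR problem. The proofs are in Section 5, and Section 6 concludes.

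## 2. Network Structure and Learning Method

We identify $\mathbb C^k$ with $\mathbb R^{2k}$, with inner product $x\cdot y=\operatorname{Re}\sum_jx_j\bar y_j$ and Euclidean norm $|x|$. All derivatives are real derivatives, and $*$ denotes the conjugate transpose.

The training set consists of $Q\ge2$ distinct inputs $z^1,\dots,z^Q\in\mathbb C^L$ and a target vector $d\in\mathbb C^Q$. The last coordinate of every input equals $1$, so the hidden neurons have trainable thresholds. Let $Z$ be the $Q\times L$ matrix whose rows are the inputs.

Hidden neuron $m$ has input weights $w_m\in\mathbb C^L$ and output weight $v_m\in\mathbb C$. Its net inputs on the training set form the vector $U_m=Zw_m$. Its outputs form the vector $H_m=H(U_m)$, where
$$H(U)^q=f(\operatorname{Re}U^q)+if(\operatorname{Im}U^q),\qquad 1\le q\le Q. \tag{2.1}$$
Unlike [2], we take the output neuron to be linear. With $W=(v_m,w_m)_{m\le M}$, the output and the error are
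$$O(W)=\sum_{m=1}^Mv_mH_m,\qquad E(W)=\tfrac12|O(W)-d|^2. \tag{2.2}$$
The BSCBP algorithm is
$$W^{n+1}=W^n-\eta\nabla E(W^n),\qquad n=0,1,\dots. \tag{2.3}$$

Let $J=DO(W)$, and let $\lambda(W)$ be the largest eigenvalue of the tangent kernel $JJ^T$. At a zero of $E$ this is also the largest eigenvalue of $\nabla^2E$. Averages over the hidden neurons are written $\langle a\rangle=M^{-1}\sum_ma_m$.

## 3. Main Results

The following assumptions are in force throughout.

**(H1)** $f$ is real analytic, $|f|\le1$, and $f',f'',f'''$ are bounded.

**(H2)** $\eta=h/M$ with $0<h<1/Q$.

We call $Z$ *normalized* if all $|z^q|^2$ have a common value $\kappa$. Any set of inputs can be normalized by inserting one more coordinate.

For $f=\sin$, the net inputs matter only as points of the torus $\mathbb T=(\mathbb R/2\pi\mathbb Z)^{2Q}$. Let $\mathbb T(Z)$ be the closure of $\{Zw:w\in\mathbb C^L\}$ in $\mathbb T$. It is a connected subtorus. Let $\nu_M$ be the empirical distribution of the initial pairs $(v_m^0,U_m^0)\in\mathbb C\times\mathbb T$. For probability measures on this space, put
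$$\operatorname{dist}(\mu,\nu)=\sup\Big\{\Big|\int\psi\,d\mu-\int\psi\,d\nu\Big|:\ |\psi|\le1,\ \operatorname{Lip}\psi\le1\Big\}.$$
This distance metrizes weak convergence.

**Theorem 3.1.** *Let $f=\sin$. Fix $h$, a number $b\ge1$, a normalized input matrix $Z_0$, and a probability measure $\nu$ with a density on $\mathbb C\times\mathbb T(Z_0)$. There is $\varepsilon>0$ such that, for all $M$, $Z$, $d$ and $W^0$ satisfying*
$$\|Z-Z_0\|\le\varepsilon,\qquad |d|\le\varepsilon M,\qquad\langle|v^0|^3\rangle\le b,\qquad\operatorname{dist}(\nu_M,\nu)\le\varepsilon, \tag{3.1}$$
*the sequence (2.3) has the following properties:*

*(i) the output weights are bounded and $\sum_nE(W^n)<\infty$;*

*(ii) $W^n$ converges to a point $W^\star$ with $E(W^\star)=0$.*

*Furthermore, if $W^0$ lies outside a Lebesgue null set depending on $M,Z,d,\eta$, then*

*(iii) $\eta\lambda(W^\star)\le2$, and $|W^n-W^\star|\le C\mu^n$ for some $C$ and $\mu<1$ depending on the run.*

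**Corollary 3.2.** *Let $f=\sin$, fix $h$, and let $|d|=o(M)$. Let the initial neurons be independent copies of $(v,sw)$, where $(v,w)$ has a density on $\mathbb C^{1+L}$ and $\mathbb E|v|^3<\infty$. Then (i)–(iii) hold with probability tending to one as $M\to\infty$ in each of the following cases:*

*(a) $s=1$ and $Z$ lies in a certain open set, depending on $h$ and the initial law. This set contains every normalized matrix whose entries have rational real and imaginary parts, and hence an open dense subset of the normalized matrices.*

*(b) $Z$ is any normalized matrix and $s\ge s_0$ is fixed, where $s_0$ depends only on $Z$, $h$ and the law of $(v,w)$.*

Gaussian and uniform initializations are allowed. The usual tangent-kernel parametrization corresponds to $|d|=O(\sqrt M)$ and is covered.

We next consider *sigmoids*, by which we mean functions satisfying (H1) and
$$\omega(R):=\sup_{|t|\ge R}\big(|f(t)-\operatorname{sgn}t|+|f'(t)|\big)\longrightarrow0\qquad(R\to\infty).$$
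The *margin* of a neuron is the least of the numbers $|\operatorname{Re}U^q|$ and $|\operatorname{Im}U^q|$. Its *pattern* is the vector $(\operatorname{sgn}\operatorname{Re}U^q+i\operatorname{sgn}\operatorname{Im}U^q)_q\in\mathbb C^Q$. The inputs need not be normalized now.

**Theorem 3.3.** *Let $f$ be a sigmoid. There is $C_0$, depending only on $f$ and $Z$, with the following property. Suppose that $Q$ of the initial neurons have linearly independent patterns and margins at least $R+1$, where $R>0$ and*
$$\omega(R)\le N^{-C_0},\qquad N=\frac{M+|d|+\sum_m|v_m^0|}{1-\eta MQ}. \tag{3.2}$$
*Then (i) and (ii) hold, and (iii) holds for $W^0$ outside a null set.*

**Corollary 3.4.** *Fix $Z$ and $h$, and let $|d|=O(M)$. Let the initial neurons be independent copies of a pair $(v,w)$ that has a density, with $\mathbb E|v|<\infty$. Then (i)–(iii) hold with probability tending to one as $M\to\infty$ in each of the following cases:*

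*(a) $f=\operatorname{erf}$ and $w\sim\mathcal N(0,s^2I)$ with fixed $s\ge s_0(Z)$.*

*(b) $f=\tanh$ and $w$ has a rotation invariant law with $\log\mathbb P(|w|>t)=o(t)$, such as a Student law.*

**Remark 3.5.** Taking the trace of the tangent kernel gives
$$\eta\lambda(W)\ge\frac h{2Q}\Big\langle|v|^2\sum_q|z^q|^2\big(f'(\operatorname{Re}U^q)^2+f'(\operatorname{Im}U^q)^2\big)\Big\rangle. \tag{3.3}$$
The corollaries allow any fixed scale of $v$, so $\eta\lambda(W^0)$ can be as large as we please. By (iii), the kernel then changes by an amount comparable to its initial size.

Equivalently, the hidden layer may have its own learning rate $\gamma\eta$, with any fixed $\gamma>0$. Multiplying $v$ and $d$ by $\sqrt\gamma$ turns that algorithm into (2.3).

**Remark 3.6.** The same proofs apply to real-valued networks. There $|H|^2\le Q$, so (H2) can be relaxed to $h<2/Q$.

## 4. Example

We take the encoded XOR problem of [2] and add the threshold coordinate:
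$$z^1=(-1-i,1),\quad z^2=(-1+i,1),\quad z^3=(1-i,1),\quad z^4=(1+i,1),\qquad d=(1,0,1+i,i).$$
These inputs are rational and normalized, with $\kappa=3$. Let $f=\sin$ and $\eta=1/(5M)$. Choose all real components of the initial weights independently and uniformly, from $[-\frac12,\frac12]$ for the hidden weights and from $[-t,t]$ for the output weights.

Each real net input $a$ is a sum of three independent uniform variables, so $\mathbb E\cos^2a=(1+\sin^31)/2$. Also $\mathbb E|v|^2=2t^2/3$. As $M\to\infty$, the right side of (3.3) therefore tends to
$$\tfrac15(1+\sin^31)\,t^2>0.319\,t^2.$$
For $t=3$ the learning rate is already above the stability threshold. For $t=100$ it is more than $1500$ times the threshold. Nevertheless, by Corollary 3.2(a), for every fixed $t>0$ the algorithm converges to an exact solution with probability tending to one.

## 5. Proofs

We establish eight lemmas and then prove the results of Section 3. Put
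$$\theta=1-hQ,\qquad y=d/M,\qquad r^n=(O(W^n)-d)/M,\qquad u^n=hr^n,$$
and note that $h<1$. Unless stated otherwise, constants $C$ depend only on $f$, $Q$ and a bound for $\|Z\|$.

The state of a neuron is $\xi=(v,U)$. Let $\phi(\xi)=vH(U)$ and $\Gamma=ZZ^*$. Then $r^n=\langle\phi(\xi^n)\rangle-y$, and (2.3) moves every neuron by the same map:
$$\xi_m^{n+1}=T_{u^n}\xi_m^n,\qquad T_u\xi=\xi-X(\xi)u,\qquad X(\xi)u=\big(H^*u,\ \Gamma\nabla_U(u\cdot\phi)\big). \tag{5.1}$$
The function $X$ and its first two derivatives are bounded by $C(1+|v|)$. The increments in one step satisfy
$$|\Delta v|\le C|u|,\qquad|\Delta U|\le C|v||u|. \tag{5.2}$$
The tangent kernel equals $MK$, where
$$K=\langle D\phi\,X\rangle=G+\big\langle(v\,DH)\Gamma(v\,DH)^T\big\rangle\succeq G,\qquad G=\langle HH^*\rangle. \tag{5.3}$$

**Lemma 5.1.** *For every $\zeta\in\mathbb C^M$ and every $n$,*
$$\langle|v^n-\zeta|^2\rangle+2\theta h\sum_{k<n}|r^k|^2\le\langle|v^0-\zeta|^2\rangle-2\sum_{k<n}u^k\cdot\big(y-\langle\zeta H^k\rangle\big). \tag{5.4}$$

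*Proof.* For each neuron,
$$|v^{k+1}-\zeta|^2=|v^k-\zeta|^2-2u^k\cdot(v^k-\zeta)H^k+|(H^k)^*u^k|^2.$$
The last term is at most $2Qh^2|r^k|^2$. Average over the neurons, use $\langle v^kH^k\rangle=r^k+y$, and sum over $k$. ∎

A *control* is any finite sequence $\mathbf u=(u^0,\dots,u^{n-1})$ in $\mathbb C^Q$. It defines the map $T_{\mathbf u}=T_{u^{n-1}}\circ\dots\circ T_{u^0}$, and an orbit $\xi^0,\dots,\xi^n$ from each initial state. We write $\mathbf u\in\mathcal U(A)$ if there is a decomposition
$$u^k=p^k-p^{k+1}+e^k\qquad(0\le k<n) \tag{5.5}$$
with $\sum_{k\le n}|p^k|^2\le A^2$ and $\sum_{k<n}|e^k|\le A$. Such a control satisfies $\sum|u^k|^2\le9A^2$ and $|\sum u^k|\le3A$.

For any linear maps $Y^k$, summation by parts in (5.5) gives
$$\sum_{k<l}Y^ku^k=Y^0p^0-Y^lp^l+\sum_{k<l}\big[(Y^{k+1}-Y^k)p^{k+1}+Y^ke^k\big]. \tag{5.6}$$

**Lemma 5.2.** *Let $\mathbf u\in\mathcal U(A)$ and $|v^0|\le R$, and let $\Gamma$ range over a fixed ball of matrices. Then every $v^k$ is bounded, and every $\xi^k$ is a Lipschitz function of $(\xi^0,\Gamma)$. The constants depend on $A$ and $R$, but not otherwise on $\mathbf u$ or its length.*

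*Proof.* Apply (5.6) with $Y^k=(H^k)^*$. By (5.2), $\|Y^{k+1}-Y^k\|\le C|v^k||u^k|$. The discrete Gronwall inequality then gives, for any decomposition (5.5),
$$|v^l|\le\Big(|v^0|+C\max_k|p^k|+C\sum_{k<l}|e^k|\Big)\exp\Big(C\sum_{k<l}|u^k||p^{k+1}|\Big). \tag{5.7}$$
This proves the first claim.

For the second claim, let the constants depend on $A$ and $R$, and regard $\Gamma$ as a part of the state that does not move. Let $\Xi_k(u)$ be the derivative of $\xi\mapsto X(\xi)u$ at $\xi^k$. It is linear in $u$, and
$$\|\Xi_k(u)\|\le C|u|,\qquad\|\Xi_{k+1}(u)-\Xi_k(u)\|\le C|u^k||u|.$$
Expanding the matrix exponentials and using (5.5), we find
$$\exp\big(-\Xi_{k+1}(p^{k+1})\big)\big(I-\Xi_k(u^k)\big)\exp\big(\Xi_k(p^k)\big)=I+O\big(|e^k|+|p^k|^2+|p^{k+1}|^2+|u^k|^2\big).$$
The error terms have a bounded sum, so the ordered products of these matrices are bounded. The inner exponentials cancel in such a product, and the two outer ones have bounded inverses. Hence $D\xi^l=\prod_{k<l}(I-\Xi_k(u^k))$ is bounded. ∎

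The next three lemmas concern the control generated by the algorithm itself.

**Lemma 5.3.** *Let $0<c\le1\le B$ and $|y|\le B$. Suppose that $G^k\succeq cI$ and $\langle|v^k|^2\rangle\le B$ for $k<n$. Put $p^k=(K^k)^{-1}r^k$ for $k<n$ and $p^n=p^{n-1}-u^{n-1}$, and define $e^k$ by (5.5). Then, for $k<n$,*
$$|p^k|+|p^{k+1}|\le\frac{CB}c|r^k|,\qquad|e^k|\le\frac{CB^2}{c^2}\big(1+\langle|v^k|^3\rangle\big)\,h|r^k|^2. \tag{5.8}$$

*Proof.* We have $|u^k|\le CB$. In one step,
$$\Delta\phi=\Delta v\,H+v\,\Delta H+\Delta v\,\Delta H.$$
Since $H$ is bounded, (5.2) gives $|r^{k+1}-r^k|\le CB|u^k|$, and so $|r^{k+1}|\le CB|r^k|$. Taylor's formula, (5.2) and (5.3) give
$$r^{k+1}=r^k-K^ku^k+\varrho^k,\qquad|\varrho^k|\le C\big(1+\langle|v^k|^3\rangle\big)|u^k|^2,$$
$$\|K^{k+1}-K^k\|\le CB\big(1+\langle|v^k|^3\rangle\big)|u^k|.$$
For $k<n-1$, solving the first relation for $u^k$ yields
$$e^k=(K^k)^{-1}\varrho^k+\big((K^{k+1})^{-1}-(K^k)^{-1}\big)r^{k+1}.$$
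Also $e^{n-1}=0$. Both estimates now follow from $\|(K^k)^{-1}\|\le1/c$ for $k<n$. ∎

**Lemma 5.4.** *In Lemma 5.3, suppose also that $\sum_{k<n}|r^k|^2\le S$ and $\langle|v^0|^3\rangle\le b$. Then $(u^0,\dots,u^{n-1})\in\mathcal U(A)$, where $A=A(c,B,S,b)$ is independent of $M$ and $n$.*

*Proof.* Let the constants depend on $c,B,S,b$. By (5.8), the sums $\sum|p^k|^2$ and $\sum|u^k||p^{k+1}|$ are bounded. Put $\Lambda_l=1+\sum_{k<l}|e^k|$. Then (5.7) gives $|v^l|\le C(|v^0|+\Lambda_l)$ for each neuron. Multiply by $|v^l|^2$ and apply Young's inequality:
$$|v^l|^3\le\tfrac23|v^l|^3+C|v^0|^3+C\Lambda_l|v^l|^2.$$
Averaging gives $\langle|v^l|^3\rangle\le C\Lambda_l$ for $l<n$. By (5.8), $\Lambda_{l+1}\le(1+C|r^l|^2)\Lambda_l$. Hence $\Lambda_n\le\exp(CS)$. ∎

**Lemma 5.5.** *Suppose that (i) holds and that $G^n\succeq cI$ for all $n$, with $c>0$. Then (ii) holds and $DO(W^\star)$ is surjective.*

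*Proof.* Take $p^k=(K^k)^{-1}r^k$ for all $k$. By (5.8), $\sum|p^k|^2$ and $\sum|e^k|$ are finite. The increment of $(v_m,w_m)$ has the form $-Y^ku^k$, where $Y^k$ is bounded and $\|Y^{k+1}-Y^k\|=O(|u^k|)$. So the weights converge, by (5.6). At the limit, $r=0$ and $K\succeq cI$. ∎

In the next two lemmas, $f=\sin$ and $\Gamma=\Gamma_0=Z_0Z_0^*$, where the rows of $Z_0$ have squared norm $\kappa$. The range of $\Gamma_0$ lies in that of $Z_0$, so each $T_u$ maps $\Omega=\mathbb C\times\mathbb T(Z_0)$ into itself. Volumes and Jacobians are taken in $\Omega$. For a control of length $n$, put
$$\Sigma_{\mathbf u}(\xi^0)=\sum_{k<n}(1+|v^k|^2)|u^k|^2.$$

**Lemma 5.6 (volume law).** *There is $\sigma>0$, depending only on $Z_0$, such that for every control $\mathbf u$ the map $T_{\mathbf u}$ is injective on $\{\Sigma_{\mathbf u}<2\sigma\}$ and satisfies there*
$$\det DT_{\mathbf u}\ge\tfrac12\exp\Big(\frac\kappa2\big(|v^0|^2-|v^n|^2\big)\Big). \tag{5.9}$$

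*Proof.* Consider one step on the convex set $\{(1+|v|^2)|u|^2<2\sigma\}\subset\mathbb C\times\mathbb C^Q$. For small $\sigma$, the matrix
$$\Xi=D(Xu)=\operatorname{diag}(I,\Gamma_0)\,D^2(u\cdot\phi)$$
has norm at most $\frac12$ on this set, so $T_u$ is injective there. Since $T_u$ commutes with translations by periods, it remains injective modulo periods. Composing the steps proves the first claim.

The range of $\Xi$ lies in the tangent space of $\Omega$, so restriction to that space does not change $\det(I-\Xi)$. We now compute the trace of $\Xi$. The function $u\cdot\phi$ is linear in $v$, and it is a linear combination of the sines of the $2Q$ real coordinates of $U$. Its Hessian in $U$ is therefore diagonal, with trace $-u\cdot\phi$. Every diagonal entry of the real form of $\Gamma_0$ equals $\kappa$. Hence
$$\operatorname{tr}\Xi=-\kappa\,u\cdot\phi.$$
On the other hand, the new output weight $v'=v-H^*u$ satisfies
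$$2u\cdot\phi=|v|^2-|v'|^2+|H^*u|^2.$$
It follows that
$$\log\det(I-\Xi)\ge-\operatorname{tr}\Xi-C\|\Xi\|^2\ge\frac\kappa2\big(|v|^2-|v'|^2\big)-C(1+|v|^2)|u|^2.$$
Sum along the orbit, and take $\sigma$ so small that $2C\sigma\le\log2$. ∎

Large steps may fold $\Omega$. The next lemma shows that they still cannot put much mass into a very small set.

**Lemma 5.7.** *Let $\nu$ be a probability measure with a density on $\Omega$. For every $A$ there is $\beta(A)>0$ such that $\nu(T_{\mathbf u}^{-1}F)\le\frac18$ for all $\mathbf u\in\mathcal U(A)$ and all Borel sets $F$ with $\operatorname{vol}F\le\beta(A)$.*

*Proof.* Choose $R$ with $\nu(|v|>R)\le\frac1{16}$. By Lemma 5.2, orbits starting in $\{|v|\le R\}$ stay in a compact set $\Omega'=\{|v|\le R'\}$. Since $\sum|u^k|^2\le9A^2$, we can cut $\mathbf u$ into a bounded number of consecutive blocks of two kinds: blocks with $(1+R'^2)\sum|u^k|^2<2\sigma$, and single steps with $|u|\le3A$.

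Restrict the map of each block to the points whose orbits stay in $\Omega'$ during that block. We claim that the volume of the preimage of $F$ tends to zero with $\operatorname{vol}F$, uniformly over all blocks. For the first kind, this follows from Lemma 5.6.

Consider a single step. The maps $T_{tu}$, $0\le t\le1$, move $v$ by a bounded amount, so $T_u$ is properly homotopic to the identity. It thus has degree one and is surjective. By Sard's theorem its Jacobian is not identically zero. The Jacobian is analytic and $\Omega$ is connected, so its zero set is null. Compactness of the ball $|u|\le3A$ now gives
$$\sup_{|u|\le3A}\operatorname{vol}\{\xi\in\Omega':|\det DT_u(\xi)|\le\delta\}\longrightarrow0\qquad(\delta\to0).$$
By the inverse function theorem, $T_u$ is injective on a ball of fixed radius about each remaining point of $\Omega'$. So it is at most $N_\delta$-to-one on the set of those points, uniformly in $u$. By the area formula, that set contributes at most $N_\delta\operatorname{vol}F/\delta$ to the volume of the preimage. This proves the claim.

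Composing the blocks, we see that $\operatorname{vol}(\{|v|\le R\}\cap T_{\mathbf u}^{-1}F)$ is uniformly small when $\operatorname{vol}F$ is small. Since $\nu$ has a density, the lemma follows. ∎

The last lemma concerns the end of the run. Its first part is the usual argument for avoiding unstable fixed points [18, 19]. The quantity $V_n$ in its second part is an analogue of the conserved energy in the self-stabilization model of [11].

**Lemma 5.8.** *Suppose that $\det(I-\eta\nabla^2E)$ is not identically zero. For $W^0$ outside a null set, if (i) and (ii) hold and $DO(W^\star)$ is surjective, then (iii) holds.*

*Proof.* Constants here may depend on $E$, $\eta$ and the run.

*Stability of the limit.* At a zero of $E$ with $\eta\lambda>2$, the symmetric matrix $I-\eta\nabla^2E$ has a nontrivial expanding subspace. Consider two orbits that stay in a small closed ball about this point. If the expanding component of their difference is longer than the orthogonal component, it remains so and grows geometrically, which is impossible. Hence the points whose orbits stay in the ball meet each translate of the expanding subspace at most once. They form a null set, by Fubini's theorem.

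The interiors of countably many such balls cover all these zeros. The iteration map is analytic and is a local diffeomorphism off a null set, so preimages of null sets are null. Thus $\eta\lambda(W^\star)\le2$ outside a null set of initial points.

*Rate.* Translate $W^\star$ to $0$, and put
$$x_n=\tfrac12(W^n+W^{n+1}),\qquad a_n=\tfrac12(W^n-W^{n+1}),\qquad\rho_n=|x_n|+|a_n|.$$
We may assume that $a_n\ne0$ for all $n$. Near $0$, the zeros of $E$ form a manifold, with a smooth nearest-point projection $\Pi$. The quantities $|\nabla E(W)|$, $\sqrt{E(W)}$ and $|W-\Pi W|$ are comparable there. In particular, $\sum|a_n|^2<\infty$.

We have $2a_n=\eta\nabla E(x_n+a_n)$ and $2a_{n+1}=\eta\nabla E(x_n-a_n)$. Subtracting and adding gives two expansions of $\Delta x_n=x_{n+1}-x_n=-(a_n+a_{n+1})$:
$$\Delta x_n=\big(\eta\nabla^2E(x_n)-2I\big)a_n+O(|a_n|^3), \tag{5.10}$$
$$\Delta x_n=-\eta\nabla E(x_n)-\frac\eta2\nabla^3E(x_n)[a_n,a_n]+O(|a_n|^4). \tag{5.11}$$

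Split $a_n$ along the eigenspaces of $\eta\nabla^2E(0)$. Let $a_n'$ be the component for the eigenvalue $2$, and $a_n''$ the component for the eigenvalues in $(0,2)$. The component in the kernel is $O(\rho_n|a_n|)$, because $\nabla E=J^T(O-d)$. By (5.10), for some $\mu<1$,
$$a_{n+1}'=-a_n'+O(\rho_n|a_n|),\qquad|a_{n+1}''|\le\mu|a_n''|+C\rho_n|a_n|.$$
If $|a_n'|\le|a_n''|$ for all large $n$, then $a_n$ decays geometrically, and so does $W^n$.

Suppose instead that $t_n=|a_n''|/|a_n'|<1$ for arbitrarily large $n$. From some index on, we then have $t_{n+1}\le\mu t_n+C\rho_n<1$, so $t_n\to0$. This gives $\Delta x_n=o(|a_n|)$ and $\rho_{n+1}/\rho_n\to1$. The same recursion now gives $t_n=O(\rho_n)$, that is,
$$a_n=a_n'+O(\rho_n|a_n|).$$
By (5.10) and (5.11), the vectors $\Delta x_n$, $\nabla E(x_n)$ and $x_n-\Pi x_n$ are all $O(\rho_n|a_n|)$. Also $a_n\cdot(\eta\nabla^2E(0)-2I)a_n=O(\rho_n^2|a_n|^2)$. Hence (5.10) yields
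$$|a_{n+1}|^2-|a_n|^2=2a_n\cdot\Delta x_n+|\Delta x_n|^2=2\eta\nabla^3E(0)[x_n,a_n,a_n]+O(\rho_n^2|a_n|^2).$$
The gradient of $|\Pi x|^2$ at $x_n$ is $2x_n+O(\rho_n^2)$. Its inner product with $\nabla E(x_n)$ is $O(E(x_n))$, because $D\Pi\,J^T$ vanishes on the manifold. Hence (5.11) yields
$$|\Pi x_{n+1}|^2-|\Pi x_n|^2=-\eta\nabla^3E(0)[x_n,a_n,a_n]+O(\rho_n^2|a_n|^2).$$
The cubic terms cancel in $V_n=|\Pi x_n|^2+\frac12|a_n|^2$, which is comparable to $\rho_n^2$. Thus $V_{n+1}\ge(1-C|a_n|^2)V_n$ for large $n$. Since $\sum|a_n|^2<\infty$, the sequence $V_n$ cannot tend to zero. This contradiction excludes the second alternative. ∎

**Proof of Theorem 3.1.** We measure time by the accumulated error and divide the run into a bounded number of stages. In each stage we bound $G$ from below by a constant fixed by the earlier stages.

*Step 1: choice of constants.* Put
$$B=b+1,\quad R=\sqrt{8B},\quad S=\frac B{2\theta h}+\big(1+\sqrt{2QB}\big)^2,\quad\tau=\frac\sigma{8(1+B)},\quad j_*=\lfloor S/\tau\rfloor.$$

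The vectors $\pm z^q,\pm iz^q$ formed from the rows of $Z_0$ are pairwise distinct, because the rows are distinct and end in $1$. So the $2Q$ functions $\sin\operatorname{Re}(Z_0w)^q$ and $\sin\operatorname{Im}(Z_0w)^q$ of $w$ are linearly independent. For each unit vector $x\in\mathbb C^Q$, the analytic function $H^*x$ is therefore not identically zero on $\mathbb T(Z_0)$. By compactness of the unit sphere, the volume of
$$F_{x,\delta}=\{\xi\in\Omega:|v|\le2R,\ |H^*x|\le2\delta\}$$
tends to zero with $\delta$, uniformly in $x$.

Set $A_0=c_{-1}=1$. For $j=0,\dots,j_*$ in turn, choose $\delta_j>0$ such that
$$2e^{2\kappa R^2}\sup_{|x|=1}\operatorname{vol}F_{x,\delta_j}\le\beta(A_j), \tag{5.12}$$
and put
$$c_j=\min\{c_{j-1},\delta_j^2/4\},\qquad A_{j+1}=\max\{A_j,A(c_j,B,S,b)\}.$$
Here $A(\cdot)$ is the constant of Lemma 5.4, taken uniformly over $\|Z-Z_0\|\le1$. Let $A_*=A_{j_*+1}$. None of these constants depends on $\varepsilon\le1$, which is chosen last.

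Define $j(n)=\lfloor\tau^{-1}\sum_{k<n}|r^k|^2\rfloor$. We prove by induction that
$$\langle|v^n|^2\rangle+2\theta h\sum_{k<n}|r^k|^2\le B,\qquad G^n\succeq c_{j(n)}I. \tag{5.13}$$
Let $n\ge0$, and assume (5.13) at all earlier times.

*Step 2: the output weights.* The induction hypothesis bounds $\sum_{k<n-1}|r^k|^2$ by $B/(2\theta h)$ and, if $n\ge1$, bounds $|r^{n-1}|$ by $1+\sqrt{2QB}$. Hence $\sum_{k<n}|r^k|^2\le S$ and $j(n)\le j_*$. By Lemma 5.4, the control $\mathbf u=(u^0,\dots,u^{n-1})$ belongs to $\mathcal U(A_*)$. With $\zeta=0$, the right side of (5.4) is at most $b+6A_*\varepsilon$. This gives the first inequality in (5.13) when $6A_*\varepsilon\le1$.

*Step 3: the kernel.* Let $j=j(n)$, and let $l\le n$ be the first index with $j(l)=j$. Split $\mathbf u$ into
$$\mathbf u'=(u^0,\dots,u^{l-1}),\qquad\mathbf u''=(u^l,\dots,u^{n-1}).$$
Either part may be empty. For $k<l$ we have $G^k\succeq c_{j-1}I$, so $\mathbf u'\in\mathcal U(A_j)$ by Lemma 5.4. Also $\sum_{l\le k<n}|u^k|^2<\tau$, which gives $\langle\Sigma_{\mathbf u''}(\xi^l)\rangle\le\sigma/8$. By Markov's inequality, at least $5M/8$ neurons satisfy
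$$|v^0|\le R,\qquad|v^n|\le R,\qquad\Sigma_{\mathbf u''}(\xi^l)\le\sigma. \tag{5.14}$$

Now hold $\mathbf u$ fixed, and regard the orbit as a function of $(\xi^0,\Gamma)$. Fix a unit vector $x$. With $\chi(t)=\min\{1,(2-t)_+\}$, define
$$\psi(\xi^0,\Gamma)=\chi\Big(\frac{|v^0|}R\Big)\,\chi\Big(\frac{|v^n|}R\Big)\,\chi\Big(\frac{\Sigma_{\mathbf u''}(\xi^l)}\sigma\Big)\,\chi\Big(\frac{|H(U^n)^*x|}{\delta_j}\Big).$$
This function is periodic in $U^0$. By Lemma 5.2 and $\mathbf u\in\mathcal U(A_*)$, its Lipschitz constant is bounded in terms of the constants of Step 1 alone.

Take $\Gamma=\Gamma_0$. On $\Omega$, the function $\psi$ then vanishes outside $T_{\mathbf u'}^{-1}F$, where
$$F=\{\xi\in\Omega:\Sigma_{\mathbf u''}(\xi)<2\sigma,\ T_{\mathbf u''}\xi\in F_{x,\delta_j}\}.$$
Lemma 5.6 and (5.12) give $\operatorname{vol}F\le\beta(A_j)$. Lemma 5.7 then gives $\int\psi(\cdot,\Gamma_0)\,d\nu\le\frac18$.

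Return to the actual matrix $\Gamma$. By (3.1) and the Lipschitz bound,
$$\langle\psi(\xi^0,\Gamma)\rangle\le\tfrac18+C_*\varepsilon\le\tfrac14$$
for small $\varepsilon$, where $C_*$ is independent of $M$, $n$ and $x$. The dependence of $\psi$ on the run is harmless, because $\operatorname{dist}$ is a supremum over all test functions.

A neuron that satisfies (5.14) and $|H(U^n)^*x|\le\delta_j$ has $\psi=1$. So at least $3M/8$ neurons have $|H(U^n)^*x|>\delta_j$, and
$$x^*G^nx=\langle|H(U^n)^*x|^2\rangle\ge\delta_j^2/4\ge c_j.$$
This completes the induction.

*Step 4: conclusion.* Statement (i) follows from (5.13), and (ii) follows from Lemma 5.5. At $W=0$ we have $DO=0$, and $\nabla^2E(0)$ is block diagonal with blocks of norm at most $C|d|$. Thus $\eta\|\nabla^2E(0)\|\le C\varepsilon<1$ for small $\varepsilon$. Lemma 5.8 applies and gives (iii). ∎

**Proof of Corollary 3.2.** Take $b>1+\mathbb E|v|^3$. Almost surely, the moment condition in (3.1) holds for large $M$, and $\nu_M$ converges weakly to the law of $(v,sZw)$. The null set is avoided almost surely, since $W^0$ has a density. So it suffices to choose $Z_0$ and $\nu$ such that this law is within $\varepsilon/2$ of $\nu$.

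(a) Let $Z_0$ be rational and normalized. The homomorphism $w\mapsto Z_0w\in\mathbb T$ has compact image, so it is a submersion onto $\mathbb T(Z_0)$. The law $\nu$ of $(v,Z_0w)$ therefore has a density on $\Omega$. By dominated convergence, the law of $(v,Zw)$ tends to $\nu$ as $Z\to Z_0$. Theorem 3.1 thus applies to all $Z$ in a neighborhood of $Z_0$, and we take the union of these neighborhoods. The density claim holds because rational points are dense on every sphere of rational radius centered at the origin.

(b) Take $Z_0=Z$, and let $\nu$ be the product of the law of $v$ with the Haar measure of $\mathbb T(Z)$. A character of $\mathbb T$ takes the value $e^{is\ell(w)}$ at $sZw$, where $\ell$ is real linear. The form $\ell$ vanishes exactly when the character is trivial on $\mathbb T(Z)$. By the Riemann–Lebesgue lemma, the law of $(v,sZw)$ tends to $\nu$ as $s\to\infty$. ∎

**Proof of Theorem 3.3.** Number the given neurons $1,\dots,Q$, and let $P_1,\dots,P_Q$ be their patterns. Choose $\zeta$ with $\sum_{m\le Q}\zeta_mP_m=d$ and $\zeta_m=0$ for $m>Q$. There are only finitely many bases of patterns, so $|\zeta|\le C|d|$. Write $\omega=\omega(R)$, and note that $N\ge2$. The exponents $C$ below do not depend on $C_0$.

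We prove by induction that
$$\max_{m\le Q}|U_m^n-U_m^0|\le1,\qquad\langle|v^n-\zeta|^2\rangle+2\theta h\sum_{k<n}|r^k|^2\le\langle|v^0-\zeta|^2\rangle+1. \tag{5.15}$$
This is clear for $n=0$. Assume it at all times $k<n$. At those times,
$$|H_m^k-P_m|+\|DH(U_m^k)\|\le C\omega\qquad(m\le Q),$$
so $G^k\succeq I/(CM)$ when $C_0$ is large. Moreover, the numbers $|v_m^k|$, $|r^k|$ and $h\sum_{k<n}|r^k|^2$ are at most $N^C$. Lemma 5.3 gives
$$\max_{k\le n}|p^k|+\sum_{k<n}|e^k|+\sum_{k<n}|u^k||p^{k+1}|\le N^C.$$

For $m\le Q$ we also have $|U_m^{k+1}-U_m^k|\le N^C\omega|u^k|$. Let $Y^k$ be either the $U$-component of $X(\xi_m^k)$ for some $m\le Q$, or the inner product with
$$y-\langle\zeta H^k\rangle=\frac1M\sum_{m\le Q}\zeta_m(P_m-H_m^k).$$
In both cases $\|Y^{k+1}-Y^k\|\le N^C\omega|u^k|$ for $k<n$, and $\|Y^k\|\le N^C\omega$ for $k\le n$. By (5.6),
$$\Big|\sum_{k<n}Y^ku^k\Big|\le N^C\omega\le\tfrac12$$
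when $C_0$ is large. The first choice of $Y^k$ gives the first part of (5.15). The second choice, with Lemma 5.1, gives the second part. Statement (i) follows, and Lemma 5.5 gives (ii).

It remains to check the hypothesis of Lemma 5.8. Set all $v_m=0$, take hidden weights with positive margins, and multiply them by $t\to\infty$. The Hessian of $E$ tends to the Gram matrix of the patterns, padded with zeros. If all patterns are equal, its only nonzero eigenvalue is $2MQ$. If the patterns span $\mathbb C^Q$, all its eigenvalues are less than $2MQ$. For at least one of these choices, $1/\eta$ is not an eigenvalue. Lemma 5.8 now gives (iii). ∎

**Proof of Corollary 3.4.** Choose a weight vector for which the numbers $\operatorname{Re}U^q$ are distinct and the numbers $\operatorname{Im}U^q$ are nonzero. Let the real part of its threshold run through $\mathbb R$. Consecutive patterns differ by twice a coordinate vector, and every coordinate occurs. Hence some $Q$ attainable patterns form a basis. Each is attained on an open cone in which the margin is at least $\gamma|w|$, with $\gamma=\gamma(Z)>0$.

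With probability tending to one, $N\le M^2$. Then (3.2) holds with $R=C\sqrt{\log M}$ in case (a) and with $R=C\log M$ in case (b), where $C$ depends only on $Z$. By rotation invariance, a neuron has a given one of the $Q$ patterns and margin at least $R+1$ with probability at least $c\,\mathbb P(|w|\ge(R+1)/\gamma)$, where $c=c(Z)>0$.

For large $M$ this probability exceeds $M^{-1/2}$. In case (b) this follows from the tail assumption. In case (a) it follows, for large enough $s$, from $\mathbb P(|w|\ge t)\ge e^{-t^2/(2s^2)}$. So all $Q$ patterns occur with the required margin, with probability tending to one, and Theorem 3.3 applies. ∎

## 6. Conclusion

For the networks and initializations of Section 3, the explicit condition $\eta MQ<1$ leads BSCBP to a global minimum, however large the initial sharpness is. The bound on the output weights is derived rather than assumed, and no finiteness of the stationary set is needed. For the sine activation, the mechanism is a volume law: small steps can compress a population of neurons substantially only if its output weights grow, and the error prevents that growth.

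The results have limitations. In the sine case, the required width and the scale $s_0$ come from compactness and are not explicit, and the inputs must have equal or nearly equal norms. The geometric rate depends on the run. The case of $\tanh$ with Gaussian initial weights of fixed variance remains open here, since neither the volume law nor the saturation argument covers it.
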